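# A short proof of TDI-ness for bounded-degree rooted trees on trees and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerivin and Zhao showed that the bounded-degree rooted tree polytope of a tree or a cycle without unreachable edges is described by an explicit totally dual integral system. This note gives a short, self-contained proof. One induction on the weight vector covers trees and all four capacity patterns on cycles. It requires no dynamic program and no algorithm for building primal or dual optima.

**Keywords:** Bounded-Degree Rooted Tree; Polytope; Total Dual Integrality; Local Ratio

**Mathematics Subject Classification.** 05C85, 52B05, 90C27, 90C57

## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with a root $r$ and a positive integer capacity $c_v$ at each node $v$. Call $F\subseteq E$ *feasible* if it is empty, or if it forms a tree containing $r$ in which every node $v$ has degree at most $c_v$. The *Bounded-Degree Rooted Tree (BDRT) polytope* $\mathcal B(G,r,c)$ is the convex hull of the incidence vectors of the feasible sets.

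Kerivin and Zhao [4] described this polytope on trees and cycles by Totally Dual Integral (TDI) systems. For trees [4, Theorem 4.1], they solve a dynamic program, define dual values from its sorted subproblem values, and repair these values by an algorithm. For cycles, they distinguish four cases and treat one in detail [4, Theorem 4.5], using three more algorithms. An identity needed for optimality in that case, and the proofs of the other three cases, are deferred to the thesis [7].

Here all these constructions are replaced by one step. Given a weight vector $w$, we choose an inequality $ax\le b$ and check that an optimal set for $w-a$ can be made tight for it without losing weight. In the two main cases, the choice depends only on the signs of $w$.

The ingredients have precedents. Splitting a weight vector into two parts with a common optimum is the idea of the local ratio technique [1], and induction on weights is a classical route to TDI-ness (see, e.g., [5]). The quantity on which we induct is used in [3, Section 3.5] for systems whose slacks at vertices are all 0 or 1; see also [6, Lemma 4.8]. The present systems can have larger slacks, so the choice of inequality matters. On cycles, alternating inequalities are already subtracted from the weights in [4, Algorithm 3]. After complementing the variables, they correspond to the alternating vectors of a path, studied by Gröflin and Liebling [2], who proved TDI-ness for connected subgraphs of a tree. None of the results of these works is used below.

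Section 2 gives the induction, and Section 3 applies it to trees and then to cycles. We first fix some notation.

For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$, and write $\delta(v)=\delta(\{v\})$. Put $O=\{v\in V\setminus\{r\}: c_v=1\}$. For $w\in\mathbb R^E$, write $w(F)=\sum_{e\in F}w_e$ and
$$\mu(w)=\max\{w(F): F \text{ feasible}\}.$$
A feasible set attaining this maximum is *$w$-optimal*. An inequality $ax\le b$ is *valid* if $a(F)\le b$ for all feasible $F$, and *tight* at $F$ if $a(F)=b$. A system $Ax\le d$ is TDI if $\min\{yd: yA=w,\ y\ge0\}$ has an integral optimal solution for every $w\in\mathbb Z^E$ for which the minimum is finite. Sign constraints are counted as rows $-x_e\le 0$.

Throughout, we keep the standing assumption of [4].

**Assumption 1.** *No edge is unreachable; that is, every edge lies in some feasible set.*

## 2. The BDRT polytope

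### 2.1. Valid inequalities

Only one family of inequalities in this note is not obviously valid. Let $\pi=\{S_0,\dots,S_k\}$, $k\ge1$, be a partition of $V$ with $r\in S_0$, and let $E(\pi)$ be the set of edges joining different classes. Let $M$ consist of one edge inside each of $S_1,\dots,S_k$. The *rooted matching-partition inequality* of [4] is
$$x(M)-x(E(\pi)\setminus\delta(O))\le0. \tag{1}$$

**Proposition 2.1.** *Inequality (1) is valid.*

*Proof.* Orient a feasible set $F$ away from $r$. If $F$ contains the edge of $M$ inside $S_i$, then the path in $F$ that starts at $r$ and ends with this edge has an earlier arc entering $S_i$. Each end of that arc is $r$ or an inner node of the path, and so is not in $O$. Different classes are entered by different arcs. □

### 2.2. A criterion for TDI-ness

Fix a finite system of valid inequalities with integer data, and call its members *rows*. In a *sum of rows*, repetitions are allowed, and the empty sum is $0\le0$. A vector $w\in\mathbb Z^E$ is *certified* if $wx\le\mu(w)$ is a sum of rows.

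**Proposition 2.2.** *If every $w\in\mathbb Z^E$ is certified, then the system is TDI and defines $\mathcal B(G,r,c)$. This remains true when further valid rows are added.*

*Proof.* The multiplicities in the sum form an integral dual solution of value $\mu(w)$. It is optimal, since a $w$-optimal set gives a primal solution of the same value. The system also implies every valid inequality with integer coefficients, so it defines the rational polytope $\mathcal B(G,r,c)$. Added rows can be given multiplicity zero. □

Say that $ax\le b$ *reduces* $w$ if it is a sum of rows, $a\ne0$, and it is tight at some $(w-a)$-optimal set.

**Lemma 2.3.** *If every $w\in\mathbb Z^E$ is certified or is reduced by some inequality, then every $w\in\mathbb Z^E$ is certified.*

*Proof.* Otherwise, choose an uncertified $w$ minimizing the nonnegative integer
$$R(w)=\sum_{F\text{ feasible}}\bigl(\mu(w)-w(F)\bigr),$$
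and let $ax\le b$ reduce it. One feasible set maximizes both $w-a$ and $a$, with $a$-value $b$. Hence $\mu(w)=\mu(w-a)+b$, and
$$R(w)-R(w-a)=\sum_{F\text{ feasible}}\bigl(b-a(F)\bigr).$$
All terms on the right are nonnegative, and they are not all zero. Indeed, take an edge $e$ with $a_e\neq0$. By Assumption 1, some feasible path $P$ starts at $r$ and ends with $e$. Then $P\setminus\{e\}$ is feasible too, and has a different $a$-value.

Thus $R(w-a)<R(w)$, so $(w-a)x\le\mu(w-a)$ is a sum of rows. Adding $ax\le b$ certifies $w$, a contradiction. □

## 3. Characterizations and TDI-ness

### 3.1. On trees

Let $G$ be a tree. For $v\ne r$, let $f_v$ be the edge joining $v$ to its parent. For $e\notin\delta(r)$, let $f_e$ be the edge preceding $e$ on the path from $r$. The system of [4, Theorem 4.1] is
$$
\begin{aligned}
x_e-x_{f_e}&\le0 &&\text{for } e\in E\setminus\delta(r), &&\qquad(2)\\
x(\delta(v))-c_vx_{f_v}&\le0 &&\text{for } v\in V\setminus\{r\}, &&\qquad(3)\\
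x(\delta(r))&\le c_r, && &&\qquad(4)\\
x_e&\le1 &&\text{for } e\in\delta(r), &&\qquad(5)\\
-x_{f_v}&\le0 &&\text{for each leaf } v\ne r. &&\qquad(6)
\end{aligned}
$$

**Theorem 3.1.** *Let $G$ be a tree satisfying Assumption 1. System (2)–(6) certifies every $w\in\mathbb Z^E$, even if (3) and (4) are kept only at nodes whose degree exceeds their capacity. In particular, it is TDI and defines $\mathcal B(G,r,c)$.*

*Proof.* Let $D_v$ be the set of edges from $v$ to its children. Put $z_v=x_{f_v}$ and $k_v=c_v-1$ for $v\ne r$, and put $z_r=1$ and $k_r=c_r$. Rows (2)–(5) then read
$$x_e\le z_v\quad(e\in D_v),\qquad x(D_v)\le k_vz_v .$$
For every edge $e$, the inequality $-x_e\le0$ is a sum of rows: add (2) along a path from $e$ down to a leaf, and then add (6). Consequently, for each $S\subseteq D_v$,
$$x(S)\le\min\{|S|,k_v\}\,z_v \tag{7}$$
is a sum of rows. If $|S|\le k_v$, add the rows $x_e\le z_v$ for $e\in S$. Otherwise $|\delta(v)|>c_v$, and we add to $x(D_v)\le k_vz_v$ the inequalities $-x_e\le0$ for $e\in D_v\setminus S$.

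The zero vector is certified, so by Lemma 2.3 it suffices to reduce each integral $w\neq0$. Choose $v$ as far from $r$ as possible such that $w$ is not identically zero on $D_v$. All edges below those of $D_v$ have weight zero.

*Suppose $w_e<0$ for some $e\in D_v$.* Take $-x_e\le0$ as $ax\le b$. Then $w-a$ is nonpositive on $e$ and zero below $e$. Deleting $e$ and all edges below it from a $(w-a)$-optimal set keeps the set optimal and makes the inequality tight.

*Suppose $w\ge0$ on $D_v$.* Take (7) as $ax\le b$, with $S=\{e\in D_v:w_e>0\}\neq\emptyset$. Then $w-a$ is nonnegative on $S$ and zero on all other edges below $v$. Let $F$ be $(w-a)$-optimal. If $z_v=0$ at $F$, both sides of (7) vanish. Otherwise, delete from $F$ the edges below $v$ that are not in $S$, and add edges of $S$ until $F$ contains $\min\{|S|,k_v\}$ of them. The set stays feasible and optimal, and (7) becomes tight. □

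### 3.2. On cycles

Let $G$ be a cycle with edges $e_i=v_{i-1}v_i$, $1\le i\le n$, where $v_0=v_n=r$. We identify $e_i$ with its index $i$. Assumption 1 gives $|O|\le1$, since the edges between two nodes $v_i,v_j\in O$ would be unreachable.

We use the following inequalities, where (8) and (10) refer to the situation $O=\{v_m\}$:
$$
\begin{aligned}
&1\ge x_1\ge\dots\ge x_m\ge0,\qquad 1\ge x_n\ge\dots\ge x_{m+1}\ge0, &&\quad(8)\\
&x_1+x_n\le1, &&\quad(9)\\
&x_m+x_{m+1}\le1, &&\quad(10)\\
&-x_{i_0}+x_{i_1}-x_{i_2}+\dots-x_{i_{2q}}\le0\qquad(q\ge0,\ \ 1\le i_0<\dots<i_{2q}\le n), &&\quad(11)\\
&x_i\le1\qquad(1\le i\le n), &&\quad(12)\\
&x(E)\le n-1. &&\quad(13)
\end{aligned}
$$
For $q=0$, the *alternating inequality* (11) is a sign constraint. For $q\ge1$ and $O=\emptyset$, it is an instance of (1): the classes are the components left by deleting $e_{i_0},e_{i_2},\dots,e_{i_{2q}}$, and $M=\{e_{i_1},e_{i_3},\dots,e_{i_{2q-1}}\}$. The comparisons between variables in (8) are instances of (1) as well, with $k=1$ and $S_1=\{v_i,\dots,v_m\}$ or $S_1=\{v_m,\dots,v_i\}$. The remaining rows are box, capacity and subtour elimination inequalities.

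**Theorem 3.2.** *Let $G$ be a cycle satisfying Assumption 1. In each case below, the indicated system certifies every $w\in\mathbb Z^E$. In particular, it is TDI and defines $\mathcal B(G,r,c)$.*

| Case | Capacities | System |
|---|---|---|
| (i) | $c_r=1$, $O=\{v_m\}$ | (8), (9) |
| (ii) | $c_r\ge2$, $O=\{v_m\}$ | (8), (10) |
| (iii) | $c_r\ge2$, $O=\emptyset$ | (11), (12), (13) |
| (iv) | $c_r=1$, $O=\emptyset$ | (9), (11) |

*Proof.* By Lemma 2.3, it suffices to certify or reduce each $w\in\mathbb Z^E$.

*Cases (i) and (ii).* Split $v_m$ into two leaves of capacity 1. This gives a path $T$, rooted at $r$, that satisfies Assumption 1. The feasible sets of $G$ are the feasible sets of $T$ other than $E$. The rows that Theorem 3.1 needs for $T$ are (8), together with (9) if $c_r=1$. So $w$ is certified whenever $T$ has a $w$-optimal set other than $E$. This always holds in case (i).

Now let $c_r\ge2$, and let $E$ be the only $w$-optimal set of $T$. Then $w(\{1,\dots,m\})\ge w(\{1,\dots,j\})+1$ for $0\le j<m$. Take (10) as $ax\le b$. If a $(w-a)$-optimal set of $G$ contains neither $m$ nor $m+1$, extending it to contain all of $1,\dots,m$ loses no $(w-a)$-weight. Hence (10) reduces $w$.

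*Case (iii).* The feasible sets are the sets $E\setminus I$, where $I$ is a nonempty interval of $\{1,\dots,n\}$.

If $w\ge0$, put $\alpha=\min_i w_i$. Adding $\alpha$ copies of (13) and $w_i-\alpha$ copies of each row $x_i\le1$ gives $wx\le w(E)-\alpha=\mu(w)$. So $w$ is certified.

Otherwise, consider the maximal intervals on which $w\le0$, and call those containing a negative weight *runs*. List the runs from left to right as $N_0,\dots,N_q$. Choose $i_{2t}\in N_t$ of negative weight. For $t<q$, let $i_{2t+1}$ be the index just after $N_t$, which has positive weight. Take the corresponding inequality (11) as $ax\le b$. Since $w$ is integral, $w-a$ is nonpositive on the runs and nonnegative elsewhere.

Let $I$ be a nonempty interval of minimum $(w-a)$-weight. If $I$ meets no run, replace it by $N_0$. Now let $N_s$ and $N_t$ be the first and last runs that $I$ meets, and replace $I$ by the interval from the start of $N_s$ to the end of $N_t$. These changes add only indices inside runs and remove only indices outside runs, so $I$ still has minimum weight. The chosen indices in $I$ are now exactly $i_{2s},\dots,i_{2t}$, which gives $a(I)=-1=a(E)$. Thus (11) is tight at the $(w-a)$-optimal set $E\setminus I$, and it reduces $w$.

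*Case (iv).* The nonempty feasible sets are the paths starting at $r$, and (9) is tight at each of them.

If $\mu(w)\ge1$, take (9) as $ax\le b$. Subtracting $a$ lowers the weight of each such path by exactly 1. A $w$-optimal path therefore keeps a nonnegative weight and remains optimal, so (9) reduces $w$.

If $\mu(w)=0$, the optimum remains $0$ when $c_r$ is raised to 2, because each set $E\setminus I$ is a disjoint union of at most two such paths. By case (iii), $wx\le0$ is a sum of rows (11)–(13). Rows (12) and (13) cannot occur in this sum, as their right-hand sides are positive and that of (11) is zero. So $w$ is certified by (11) alone. □

The system of [4, Theorem 4.5] consists of (13), all inequalities (1), and $0\le x\le1$. It is valid and contains the system of case (iii), so Proposition 2.2 gives that theorem.

**Corollary 3.3.** *If $G$ is a cycle, $c_r\ge2$ and $O=\emptyset$, then the system formed by (1), (13) and $0\le x\le 1$ is TDI and defines $\mathcal B(G,r,c)$.* □

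## 4. Concluding remarks

Theorem 3.1 and Corollary 3.3 give the two TDI theorems of [4] under their original hypotheses. Theorem 3.2 also proves the three cycle cases announced there, using only inequalities from the families of [4]. The systems for cases (ii) and (iv) are not displayed in [4], and those given here have not been compared with the thesis [7].

The proof subtracts one inequality at a time and only establishes that integral dual optima exist. Unlike the algorithms of [4], it is not intended as an efficient way to compute them.
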